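# Performance certificates for gradient-bounded policies: An entropy-dissipation perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the partial derivatives of a policy can certify stability during reinforcement learning. We ask how well the best policy within such bounds can perform, and how much it gains from being nonlinear. For continuous-time linear plants with nondegenerate white noise and quadratic average cost, we construct a semidefinite program that bounds from below the cost of every mean-square stable memoryless policy of linear growth obeying the bounds. The policy may be nonlinear, time-varying and decentralized. The program is exact when the bounds are imposed on the steady-state average of the Jacobian. On a stability-certified set, it determines the excess cost of the best nonlinear policy over the unconstrained optimum within a factor $\gamma^2(1+\theta)$, and an explicit linear policy comes within the same factor. Here $\gamma$ is an $L_2$ gain and $\theta$ measures the part of the optimal gain that the bounds forbid. Both are operator norms, and no dimension factor appears. Linear growth in $\theta$ is unavoidable in both statements. We also characterize when a linear gain attains the bound, and extend the lower bound to nonlinear plants.

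**Key words.** Reinforcement learning, decentralized control, semidefinite programming, Fisher information, dissipativity

**AMS subject classifications.** 93E20, 93A14, 90C22, 68T05

## 1. Introduction

A neural network policy can be kept stable during learning by bounding its partial derivatives. Jin and Lavaei [1] showed that one semidefinite feasibility problem certifies all policies within given bounds. A zero bound says that an agent does not see a state, so the same description covers decentralized control. In their experiments, policies learned within the bounds clearly improved on nominal linear controllers.

This leaves two questions. How low a cost can any policy in the set achieve? How much of the improvement requires nonlinearity? Training answers neither, since it only gives upper bounds on the optimal cost. Lower bounds are difficult because the problem is infinite-dimensional and nonconvex, and because agents can signal to one another through the plant [2].

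We consider the system
$$dx=(Ax+Bu)\,dt+dw,\qquad u(t)=\pi_t(x(t)),\tag{1.1}$$
with $x\in\mathbb R^{n_s}$, $u\in\mathbb R^{n_a}$ and a nondegenerate Gaussian initial state. The standard Brownian motion $w$ accounts for process noise and exploration. The cost is
$$J(\pi)=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\,c(x,u)\,dt,\qquad c(x,u)=x^\top Qx+2u^\top Sx+|u|^2\ge0 .\tag{1.2}$$
Any positive definite noise covariance and control weight reduce to this form by linear changes of coordinates. We assume that the Riccati equation has a stabilizing solution. The unconstrained optimal gain, its cost and its state covariance are denoted by $K_\star$, $J_\star$ and $\Sigma_\star$.

**Definition 1.1 (Gradient-bounded policies).** Let $\mathcal K\subseteq\mathbb R^{n_a\times n_s}$ be nonempty, closed and convex. The set $\mathcal P(\mathcal K)$ consists of the measurable maps $\pi$ of linear growth such that
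$$-\int\pi(x)\nabla\varphi(x)^\top dx\in\mathcal K\quad\text{for every Schwartz probability density }\varphi .\tag{1.3}$$
A jointly measurable policy $(\pi_t)$ is *admissible* if $|\pi_t(x)|\le C(1+|x|)$ for some $C$ and $\sup_t\mathbb E|x(t)|^2<\infty$.

For Lipschitz maps, (1.3) says that $\nabla\pi\in\mathcal K$ almost everywhere. The box $\underline\xi_{ij}\le K_{ij}\le\overline\xi_{ij}$ gives the safety set of [1]. A sparsity subspace gives all decentralized memoryless policies of linear growth, including discontinuous ones.

Let $J_{\rm nl}$ be the infimum of $J$ over admissible policies with $\pi_t\in\mathcal P(\mathcal K)$ for all $t$. Let $J_{\rm lin}$ be the infimum over constant stabilizing gains in $\mathcal K$. Let $K^\circ\in\mathcal K$ minimize $\operatorname{tr}\big((K-K_\star)\Sigma_\star(K-K_\star)^\top\big)$, put $D=K^\circ-K_\star$, and define
$$d^2=\operatorname{tr}(D\Sigma_\star D^\top),\qquad\theta=2\|B\|\,\|D\Sigma_\star\|,\qquad\gamma=\sup_{\omega}\big\|I+D(\mathrm i\omega I-A-BK^\circ)^{-1}B\big\| ,\tag{1.4}$$
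where $\|\cdot\|$ is the spectral norm. If $K^\circ$ is stabilizing, $\gamma$ is its closed-loop $L_2$ gain from an exploration input to $u-K_\star x$.

**Theorem 1.2 (Main result).** *For the problem (1.1)–(1.2), let $\beta$ be the value of the program (3.6).*

1. *We have $\beta\le J_{\rm nl}$. Moreover, $\beta$ equals the infimum of $J$ over admissible time-invariant Lipschitz $C^1$ policies whose steady-state average Jacobian lies in $\mathcal K$.*
2. *If $K^\circ$ is stabilizing, as it is whenever $\mathcal K$ passes the stability test of [1], then*
$$\frac{d^2}{1+\theta}\;\le\;\beta-J_\star\;\le\;J_{\rm nl}-J_\star\;\le\;J_{\rm lin}-J_\star\;\le\;J(K^\circ)-J_\star\;\le\;\gamma^2d^2 .\tag{1.5}$$
3. *For every $\theta>2$ there are two six-state problems with this value of $\theta$, with $J_\star=0$, $\gamma=1$ and stability-certified boxes. In the first, a smooth time-invariant policy in the box beats every constant gain in the box by a factor greater than $\max\{1,\theta/4\}$. In the second, $J_{\rm nl}\ge\theta\beta/4>0$.*
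4. *A stabilizing gain $K\in\mathcal K$ has $J(K)=\beta$ if and only if it is a stationary point of $J$ on $\mathcal K$ and $\|\tfrac12\nabla J(K)-\lambda B^\top\|^2\le\lambda$ for some $\lambda\ge0$.*

Thus the price of the gradient bounds is, up to the stated factors, the squared distance from $K_\star$ to $\mathcal K$. This holds whatever the architecture of the memoryless policy and however it is trained.

The idea is to treat the score $s=\nabla\log p$ of the state density as a third signal next to $x$ and $u$. Integration by parts makes the gradient bounds linear in $\mathbb E[us^\top]$. The entropy balance of the closed loop then limits the size of $s$, and with it the amount of signaling.

Section 2 reviews background and earlier work. Section 3 derives the certificate and studies its conservatism. Section 4 treats two decentralized examples, the first of which proves part 3. Section 5 concludes.

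## 2. Preliminary

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ for matrices and $\|v\|_2^2=\mathbb E|v|^2$ for random vectors.

### 2.1. Policy gradient for linear gains

For a stabilizing gain $K$, put $A_K=A+BK$ and define the symmetric matrices $\Sigma_K$ and $P_K$ by
$$A_K\Sigma_K+\Sigma_KA_K^\top+I=0,\qquad2x^\top P_KA_Kx+c(x,Kx)=0\quad\text{for all }x .$$
Then $J(K)=\operatorname{tr}P_K$ and $\nabla J(K)=2M_K$, where $M_K=(K+S+B^\top P_K)\Sigma_K$ [3]. We have $M_{K_\star}=0$. Subtracting the equations for $P_K$ and $P_{K_\star}$ gives
$$M_K=(K-K_\star+B^\top X_K)\Sigma_K,\qquad A_K^\top X_K+X_KA_K+(K-K_\star)^\top(K-K_\star)=0 .\tag{2.1}$$
A stabilizing $K\in\mathcal K$ is *stationary* if $\langle M_K,K'-K\rangle\ge0$ for all $K'\in\mathcal K$.

### 2.2. Overview of the stability certificate

Following [1], call a bounded box *stability-certified* if there are $P\succeq0$, $\lambda_{ij}\ge0$ and $\gamma_0>0$ such that
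$$2x^\top P\big(Ax+B(q\mathbf 1+e)\big)+\gamma_0^{-1}|x|^2-\gamma_0|e|^2+\sum_{i,j}\lambda_{ij}(q_{ij}-\underline\xi_{ij}x_j)(\overline\xi_{ij}x_j-q_{ij})\tag{2.2}$$
is negative definite in $x$, $e\in\mathbb R^{n_a}$ and $q\in\mathbb R^{n_a\times n_s}$.

Substituting $q_{ij}=K_{ij}x_j$ shows that the gains in the box share a quadratic Lyapunov function, and that $\|(\mathrm i\omega I-A_K)^{-1}B\|\le\gamma_0$. In particular, $K^\circ$ is stabilizing and $\gamma\le1+\gamma_0\|D\|$.

### 2.3. Related work

Quadratic constraints for learned controllers [1, 4] certify stability and bound gains from above. They do not bound the achievable cost from below.

Even for linear policies, deciding whether a box contains a stabilizing gain is NP-hard [5]. Semidefinite relaxations [6] and conditions for global optimality [7] are available within linear classes. Shin et al. [8] bound from above the loss from truncating the centralized gain in discrete-time networks. The last inequality in (1.5) is an elementary estimate of that kind. The new content of (1.5) is the lower bound for nonlinear policies.

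Linear policies are optimal under partially nested information [9]. In Witsenhausen's example [2] they can lose an unbounded factor [10]. That two-stage problem has been studied through optimal transport and Fisher information [11] and through rate-distortion bounds [12], and Lu and Li [13] examine when its optimum is linear. For general networks, the closest method is that of Lin and Bitar [14]. They obtain lower bounds by enlarging the information structure until it is partially nested. Our bound instead keeps the given constraint in averaged form. To our knowledge, it is the first semidefinite lower bound on the cost that uses gradient bounds on nonlinear policies.

Several ingredients are classical. These are the covariance formulation of linear-quadratic control [15], the Cramér–Rao inequality, entropy estimates for Fokker–Planck equations [16], the rank-one decomposition of Sturm and Zhang [17], and the S-lemma [18]. The oscillating policies of Theorem 3.6 are in the spirit of periodic homogenization.

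## 3. Main results

### 3.1. Moment constraints on gradient-bounded policies

For a measurable drift of linear growth, Girsanov's theorem gives a solution of (1.1) that is unique in law [19, Sec. 5.3]. Each $x(t)$ has a density, and all moments are bounded on bounded time intervals. If the policy is admissible, time-invariant and Lipschitz, there is a unique invariant law $\mu$, and the time-averaged laws converge weakly to it.

**Lemma 3.1.** *Let $(\pi_t)$ be admissible with $\pi_t\in\mathcal P(\mathcal K)$, and let $T_k\to\infty$. Along a subsequence, the averages over $[0,T_k]$ of the second moments of $(x(t),u(t))$ converge. The limit is realized by the first two components of a square-integrable random vector $(x,u,s)$ such that, with $f=Ax+Bu$,*
$$\mathbb E[fx^\top+xf^\top]+I=0,\tag{3.1}$$
$$\mathbb E[xs^\top]=-I,\tag{3.2}$$
$$\mathbb E\big[\tfrac12|s|^2-s^\top f\big]\le0,\tag{3.3}$$
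$$\bar K:=-\mathbb E[us^\top]\in\mathcal K.\tag{3.4}$$
*The same holds for an admissible time-invariant Lipschitz $C^1$ policy that only satisfies $\int\nabla\pi\,d\mu\in\mathcal K$.*

*Proof.* Fix $\varepsilon\in(0,1]$ and let $\varphi_\varepsilon$ be the density of $N(0,\varepsilon I)$. With $\mathsf n$ an independent standard Gaussian vector, put
$$y=x(t)+\sqrt\varepsilon\,\mathsf n,\qquad p_t=\mathbb E\,\varphi_\varepsilon(\cdot-x(t)),\qquad s=\nabla\log p_t(y).$$
Then $p_t$ is the density of $y$, and $s=-\mathbb E[\mathsf n\mid y]/\sqrt\varepsilon$ is square integrable. Itô's formula gives
$$\partial_tp_t=\operatorname{div}F_t,\qquad F_t=\tfrac12\nabla p_t-\mathbb E\big[f(t)\,\varphi_\varepsilon(\cdot-x(t))\big].$$

A fixed ball carries half the mass of every $x(t)$, so $|\log p_t(y)|\le C_\varepsilon(1+|y|^2)$. By the moment bounds, $F_t\log p_t$, $(\operatorname{div}F_t)\log p_t$ and $F_t^\top\nabla\log p_t$ are integrable, locally uniformly in $t$. We may therefore differentiate the entropy $H(t)=-\int p_t\log p_t$ and integrate by parts:
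$$H(T)-H(0)=\int_0^T\mathbb E\big[\tfrac12|s|^2-s^\top f(t)\big]\,dt .$$

Gaussian laws maximize entropy for a given second moment, and $H(0)$ is at least the entropy of $x(0)$. Hence the left side is at most a constant $C$ independent of $T$ and $\varepsilon$. Writing $\mathbb E_T$ for the expectation with $t$ uniform on $[0,T]$, we obtain
$$\mathbb E_T\big[\tfrac12|s|^2-s^\top f\big]\le C/T .\tag{3.5}$$
By admissibility, it follows that $\mathbb E_T|s|^2$ is bounded uniformly in $T\ge1$ and $\varepsilon$.

Next, $\mathbb E[ys^\top]=\int y\nabla p_t^\top=-I$. Also,
$$-\mathbb E[\pi_t(y)s^\top]=\mathbb E\Big[-\int\pi_t(y')\nabla\varphi_\varepsilon(y'-x(t))^\top dy'\Big]\in\mathcal K$$
by (1.3), since $\mathcal K$ is closed and convex.

Fix $T$ and let $\varepsilon\to0$. Translations of $\pi_t$ converge locally in measure and $x(t)$ has a density, so $\pi_t(y)\to\pi_t(x(t))$ in probability. By linear growth, the convergence also holds in mean square under $\mathbb E_T$. Choose $\varepsilon=\varepsilon(T)$ so that $(y,\pi_t(y))$ is within $1/T$ of $(x,u)$ in that norm.

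The second moments of $(x,u,s)$ under $\mathbb E_T$ are now bounded and satisfy (3.2)–(3.4) up to $O(1/T)$. Itô's formula for $xx^\top$ gives (3.1) up to $O(1/T)$. Any subsequential limit is positive semidefinite, and so is the second-moment matrix of a random vector with the required properties.

For the last assertion, use $-\mathbb E_T[\pi(y)s^\top]=\mathbb E_T\nabla\pi(y)$. Since $\nabla\pi$ is bounded and continuous, this tends to $\int\nabla\pi\,d\mu$ if $\varepsilon(T)$ decreases fast enough. ∎

### 3.2. Computation of the performance bound

All four constraints are linear in the second-moment matrix $Z$ of $(x,u,s)$. We define
$$\begin{aligned}\beta=\inf_{Z\succeq0}\quad&\operatorname{tr}(QZ_{xx})+2\operatorname{tr}(SZ_{xu})+\operatorname{tr}Z_{uu}\\
\text{subject to}\quad&AZ_{xx}+BZ_{ux}+(AZ_{xx}+BZ_{ux})^\top+I=0,\\
&Z_{xs}=-I,\qquad\tfrac12\operatorname{tr}Z_{ss}\le\operatorname{tr}(BZ_{us}-A),\qquad-Z_{us}\in\mathcal K .\end{aligned}\tag{3.6}$$
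For a box or a sparsity subspace, this is a semidefinite program (SDP) with one matrix of order $2n_s+n_a$. From now on we identify $Z$ with a random vector having these moments.

**Theorem 3.2.** *Every policy covered by Lemma 3.1 satisfies $J(\pi)\ge\beta$.*

*Proof.* Apply Lemma 3.1 to a sequence $T_k$ that realizes the lower limit in (1.2). ∎

The dual form is a dissipation inequality. Suppose that $P=P^\top$, $Y$, $\Lambda$ and $\lambda\ge0$ satisfy
$$c(x,u)+2x^\top Pf+\lambda\big(\tfrac12|s|^2-s^\top f\big)+2x^\top Ys+2u^\top\Lambda s\ge0\quad\text{for all }x,u,s .$$
Taking expectations gives $\beta\ge\operatorname{tr}P+2\operatorname{tr}Y+2\inf_{K\in\mathcal K}\langle\Lambda,K\rangle$. The storage function is $\mathbb E[x^\top Px]+\lambda H$, a function of the law of the state.

### 3.3. Extension to nonlinear systems and recurrent policies

Consider
$$dx=(Ax+Bu+g_t(x))\,dt+dw,\qquad u=\pi_t(x,z),\qquad dz=\psi_t(x,z)\,dt+\sigma\,dw',$$
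where $w'$ is an independent Brownian motion and $\sigma>0$ may be arbitrarily small. If there is no controller state $z$, take $\varrho=0$ below.

**Proposition 3.3.** *Assume that:*

1. *$g_t$, $\pi_t$ and $\psi_t$ are Lipschitz, with linear growth uniform in $t$;*
2. *$(x,z)$ has a nondegenerate Gaussian initial law and bounded second moments;*
3. *$\partial_x\pi_t\in\mathcal K$, $\nabla g_t\in\mathcal G$ and $\operatorname{tr}\partial_z\psi_t\ge-\varrho$ almost everywhere, where $\mathcal G$ is closed and convex;*
4. *$\Phi_j(x,g_t(x))\ge0$ for given quadratic forms $\Phi_j$.*

*Put $f=Ax+Bu+g$. Then the average cost is at least the infimum of $\mathbb E\,c(x,u)$ over the second moments of $(x,u,g,s)$ satisfying (3.1), (3.2), (3.4) and*
$$\mathbb E\big[\tfrac12|s|^2-s^\top f\big]\le\varrho,\qquad-\mathbb E[gs^\top]\in\mathcal G,\qquad\mathbb E\,\Phi_j(x,g)\ge0 .$$

*Proof.* Rescale $z$ so that $\sigma=1$, which does not change $\operatorname{tr}\partial_z\psi_t$. Apply Lemma 3.1 with state $(x,z)$ and input $(u,g,\psi)$. Assumption 3 defines a closed convex set of Jacobians.

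Write the resulting score as $(s,s_z)$. Then (3.4) gives $\mathbb E[s_z^\top\psi]\le\varrho$, and dropping $\frac12|s_z|^2$ from (3.3) gives the first displayed constraint. The other constraints are blocks of (3.1), (3.2) and (3.4), or limits of time averages of assumption 4. ∎

### 3.4. Analysis of conservatism of the performance certificate

We return to (1.1). The first lemma expresses the program relative to a linear gain.

**Lemma 3.4.** *Let $Z$ satisfy (3.1) and (3.2), and let $K$ be any stabilizing gain. Put $v=u-Kx$ and $\eta=s+\Sigma_K^{-1}x$. Then*
$$\mathbb E\,c=J(K)+\mathbb E\big[|v|^2+2v^\top M_K\eta\big]+2\langle M_K,\bar K-K\rangle,\tag{3.7}$$
$$\mathbb E\big[\tfrac12|s|^2-s^\top f\big]=\mathbb E\,G(v,\eta),\qquad G(v,\eta):=\tfrac12|\eta|^2-\eta^\top Bv .\tag{3.8}$$
*In particular, (3.3) implies $\|\eta\|_2\le2\|B\|\,\|v\|_2$.*

*Proof.* Write $\Sigma=\Sigma_K$. The definition of $P_K$ gives
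$$c+2x^\top P_Kf=|v|^2+2v^\top M_K\Sigma^{-1}x=|v|^2+2v^\top M_K(\eta-s).$$
By (3.1), $\mathbb E[2x^\top P_Kf]=-J(K)$. By (3.2), $-\mathbb E[vs^\top]=\bar K-K$. This proves (3.7).

The equation for $\Sigma$ gives $\frac12|\Sigma^{-1}x|^2=-x^\top\Sigma^{-1}A_Kx$ and $\operatorname{tr}A_K=-\frac12\operatorname{tr}\Sigma^{-1}$. Therefore
$$G(v,\eta)-\big(\tfrac12|s|^2-s^\top f\big)=s^\top(\Sigma^{-1}+A_K)x-x^\top\Sigma^{-1}f .$$
By (3.2) and (3.1), the expectation of the right side is $-\frac12\operatorname{tr}\Sigma^{-1}+\frac12\operatorname{tr}\Sigma^{-1}=0$. The last claim follows from the Cauchy–Schwarz inequality. ∎

Let $Z(K)$ be the moment matrix of $(x,Kx,-\Sigma_K^{-1}x)$ with $x\sim N(0,\Sigma_K)$.

**Lemma 3.5.** *Let $K$ be stabilizing, and let $p_k=(0,\zeta_k,\eta_k)$ be finitely many vectors with $G(\zeta_k,\eta_k)\le0$. Then $Z(K)+\sum_kp_kp_k^\top$ satisfies (3.1)–(3.3), with*
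$$\bar K=K-\sum_k\zeta_k\eta_k^\top,\qquad\mathbb E\,c=J(K)+\sum_k|\zeta_k|^2 .\tag{3.9}$$
*Conversely, every feasible $Z$ can be replaced by a point of this form with the same $\bar K$ and no larger cost, such that $\eta_k\ne0$ and $G(\zeta_k,\eta_k)=0$ for all $k$.*

*Proof.* The first statement follows by substitution and (3.8).

For the converse, add a nonnegative multiple of $I$ to $Z_{ss}$ so that (3.3) is an equality. By (3.2), $Z_{xx}\succ0$. Put $K=Z_{ux}Z_{xx}^{-1}$. By (3.1), $K$ is stabilizing and $\Sigma_K=Z_{xx}$.

The vectors $v$ and $\eta$ of Lemma 3.4 are orthogonal to $x$. Hence $Z=Z(K)+(0\oplus FF^\top)$, where $FF^\top$ is the moment matrix of $(v,\eta)$. By (3.8), the quadratic form $G\circ F$ has zero trace, so it vanishes on the vectors of some orthonormal basis [17]. Take their images under $F$ as the pairs $(\zeta_k,\eta_k)$, and discard those with $\eta_k=0$. ∎

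Each pair $(\zeta_k,\eta_k)$ can be realized by a rapid spatial oscillation of the policy. Consequently, the certificate loses nothing beyond the averaging of the gradient bounds.

**Theorem 3.6.** *The value $\beta$ is the infimum of $J$ over admissible time-invariant Lipschitz $C^1$ policies with $\int\nabla\pi\,d\mu\in\mathcal K$.*

*Proof.* Theorem 3.2 gives one inequality. For the other, take a feasible point as in the converse part of Lemma 3.5. The vectors $\kappa_k=k\eta_k/|\eta_k|$ have distinct lengths. For $\nu\ge1$ and $K'$ in a small closed ball around $K$, define
$$\pi(x)=K'x+\sqrt2\sum_k\zeta_k\cos(\nu\kappa_k^\top x).$$
The drift $f$ is a Hurwitz linear map plus a bounded term. Thus $\pi$ is admissible, $J(\pi)$ is the steady-state cost, and each moment of the invariant law is bounded uniformly in $\nu$ and $K'$. In this proof, $\mathbb E$ refers to that law and all estimates are uniform in $K'$.

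Let $\mathcal L=\frac12\Delta+f^\top\nabla$ be the generator. Take $\chi=\ell(x)e^{\mathrm i\nu\kappa^\top x}$ with $\ell$ affine and $\kappa\neq0$. Then
$$\mathcal L\chi=-\tfrac12\nu^2|\kappa|^2\chi+O(\nu)(1+|x|^2).$$
Since $\mathbb E\,\mathcal L\chi=0$, we obtain
$$\mathbb E\big[\ell(x)e^{\mathrm i\nu\kappa^\top x}\big]=O(1/\nu).\tag{3.10}$$

Apply (3.10) to the nonzero vectors among $\kappa_k$ and $\kappa_j\pm\kappa_k$. Up to $O(1/\nu)$, the functions $\sqrt2\cos(\nu\kappa_k^\top x)$ are then orthonormal and orthogonal to $x$. The steady-state identity (3.1) gives $\mathbb E[xx^\top]=\Sigma_{K'}+O(1/\nu)$, and hence
$$J(\pi)=J(K')+\sum_k|\zeta_k|^2+O(1/\nu).\tag{3.11}$$

Next, $\mathbb E\,\mathcal L\sin(\nu\kappa_k^\top x)=0$ gives
$$\nu\,\mathbb E\sin(\nu\kappa_k^\top x)=\frac{2\,\mathbb E[\kappa_k^\top f\cos(\nu\kappa_k^\top x)]}{|\kappa_k|^2}=\frac{\sqrt2\,\kappa_k^\top B\zeta_k}{|\kappa_k|^2}+O(1/\nu).$$
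Multiply by $\kappa_k$ and use $\eta_k^\top B\zeta_k=\frac12|\eta_k|^2$. The right side becomes $\eta_k/\sqrt2+O(1/\nu)$, so
$$\mathbb E\nabla\pi=K'-\sum_k\zeta_k\eta_k^\top+O(1/\nu)=K'-K+\bar K+O(1/\nu).$$

For fixed $\nu$, the invariant law is weakly continuous in $K'$, by tightness and uniqueness. For large $\nu$, the continuous map $K'\mapsto K'-\mathbb E\nabla\pi+\bar K$ therefore sends the ball into itself. Brouwer's theorem gives $K'=K+O(1/\nu)$ with $\mathbb E\nabla\pi=\bar K$ exactly. By (3.11), the costs of these policies converge to the value in (3.9). ∎

We now compare $\beta$ with the optimum under pointwise gradient bounds. No smallness assumption is needed.

**Theorem 3.7.** *We always have $\beta-J_\star\ge d^2/(1+\theta)$. If $K^\circ$ is stabilizing, then $J(K^\circ)-J_\star\le\gamma^2d^2$, and (1.5) holds.*

*Proof.* Let $Z$ be feasible and apply Lemma 3.4 with $K=K_\star$. With $\epsilon=\|v\|_2$, it gives
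$$\mathbb E\,c-J_\star=\epsilon^2,\qquad\|\eta\|_2\le2\|B\|\epsilon .$$
Put $N=D\Sigma_\star$ and $r=\|Ns\|_2$. Since $K^\circ$ is a projection onto the convex set $\mathcal K$, which contains $\bar K$, we have $\langle N,\bar K-K^\circ\rangle\ge0$. Hence
$$d^2=\langle N,D\rangle\le\langle N,\bar K-K_\star\rangle=-\mathbb E[v^\top Ns]\le\epsilon r .\tag{3.12}$$

On the other hand, $N\eta=Ns+Dx$, and (3.2) gives $\mathbb E[(Ns)^\top Dx]=-d^2$. Therefore
$$r^2-d^2=\mathbb E[(Ns)^\top N\eta]\le r\,\|N\|\,\|\eta\|_2\le\theta\epsilon r .$$
Adding (3.12) yields $r\le(1+\theta)\epsilon$. A second use of (3.12) gives $d^2\le(1+\theta)\epsilon^2$, which is the lower bound.

For the upper bound, (3.7) with $Z=Z(K^\circ)$ and $K=K_\star$ shows that $J(K^\circ)-J_\star$ is the squared $H_2$ norm of
$$D(\mathrm i\omega I-A_{K^\circ})^{-1}=\big[I+D(\mathrm i\omega I-A_{K^\circ})^{-1}B\big]\,D(\mathrm i\omega I-A_{K_\star})^{-1}.$$
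The first factor has norm at most $\gamma$, and the second has $H_2$ norm $d$. The remaining inequalities in (1.5) follow from Theorem 3.2 and the definitions. ∎

The next theorem decides when a linear gain closes the gap.

**Theorem 3.8.** *A stabilizing $K\in\mathcal K$ satisfies $J(K)=\beta$ if and only if it is stationary and*
$$\|M_K-\lambda B^\top\|^2\le\lambda\quad\text{for some }\lambda\ge0.\tag{3.13}$$
*In that case $J(K)=J_{\rm nl}$. If $K$ is stationary and $4\|B\|\,\|M_K\|<1$, then (3.13) holds and every optimal $Z$ has $\bar K=K$.*

*Proof.* Minimizing over $v$ shows that (3.13) is equivalent to
$$|v|^2+2v^\top M_K\eta+2\lambda G(v,\eta)\ge0\quad\text{for all }v,\eta .\tag{3.14}$$
Sufficiency follows from (3.7), (3.8) and (3.3).

Conversely, let $J(K)=\beta$. Then $K$ minimizes $J$ over the stabilizing gains in $\mathcal K$, so it is stationary. Suppose that $G(\zeta,\eta)\le0$. For small $t>0$, apply Lemma 3.5 to the gain $K+t\zeta\eta^\top$ and the single pair $\sqrt t(\zeta,\eta)$. The resulting point has $\bar K=K$ and cost
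$$J(K)+t\big(|\zeta|^2+2\zeta^\top M_K\eta\big)+o(t).$$
Thus $|\zeta|^2+2\zeta^\top M_K\eta\ge0$ wherever $G\le0$. If $B\ne0$, then $G$ takes a negative value, and the S-lemma [18] gives (3.14). If $B=0$, then (3.13) holds for large $\lambda$.

Finally, for stationary $K$, Lemma 3.4 gives $\mathbb E\,c-J(K)\ge(1-4\|B\|\|M_K\|)\|v\|_2^2$. If the coefficient is positive, then $\beta=J(K)$, and every optimal $Z$ has $v=0$ and hence $\bar K=K$. ∎

**Corollary 3.9.** *Let $\mathcal K$ be a sparsity subspace, in the coordinates of (1.1), in which each state is read by at most $n_o\ge1$ inputs. Suppose that $\|A_{K_\star}\|\le\alpha$, $\|B\|\le\alpha$ and $\|e^{A_{K_\star}t}\|\le\alpha e^{-t/\alpha}$ for all $t\ge0$. Put $\delta=\min_{K\in\mathcal K}\|K-K_\star\|$. If $25\alpha^8n_o\delta\le1$, then $\beta=J_{\rm nl}=J_{\rm lin}$, and the SDP returns an optimal gain.*

*Proof.* Note that $\alpha\ge1$. Let $K_0$ attain $\delta$, and consider the set of $K\in\mathcal K$ with $\|K-K_0\|\le4\alpha^2\sqrt{n_o}\,\delta$. On this set,
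$$\|K-K_\star\|\le5\alpha^2\sqrt{n_o}\,\delta\le1/(2\alpha^3).$$
Hence $\|A_K\|\le2\alpha$, and Grönwall's inequality gives $\|e^{A_Kt}\|\le\alpha e^{-t/(2\alpha)}$. It follows that
$$I/(4\alpha)\preceq\Sigma_K\preceq\alpha^3I,\qquad\|B^\top X_K\|\le\alpha^4\|K-K_\star\|^2\le\delta .$$

Let $\Psi(K)$ be the projection of $K_\star-B^\top X_K$ onto $\mathcal K$ in the inner product $\operatorname{tr}(X\Sigma_KY^\top)$. This projection acts row by row, so each row of $\Psi(K)-K_0$ has length at most $2\alpha^2\cdot2\delta$. By the Cauchy–Schwarz inequality, a matrix in $\mathcal K$ has norm at most $\sqrt{n_o}$ times its largest row length.

Thus the continuous map $\Psi$ sends the set into itself and has a fixed point $K$. By (2.1), $M_K\perp\mathcal K$ and $4\|B\|\|M_K\|\le24\alpha^6\sqrt{n_o}\,\delta<1$. Theorem 3.8 now applies. ∎

## 4. Examples

### 4.1. Signaling with a common clock

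Identify $\mathbb R^2$ with $\mathbb C$. The state consists of a source $a$, a channel $b$ and a clock $h$, and there are two planar inputs:
$$da=(-\tfrac12+\mathrm i\omega)a\,dt+dw_a,\qquad db=(-\tfrac12b+u_1)\,dt+dw_b,\qquad dh=(-\tfrac\varepsilon2+\mathrm i\omega)h\,dt+dw_h .$$
The cost is $c=|u_1|^2+|u_2-ma|^2$ with $m>0$. The box $\mathcal K_l$ is defined as follows:

- $\partial u_2/\partial a=0$;
- $\partial u_1/\partial b$ is diagonal, with entries in $[-m,0]$;
- all other entries lie in $[-l,l]$.

The second agent must therefore track a source that only the first agent sees.

**Theorem 4.1.** *Let $1+\omega^2\ge m^2(1+2m)$. For all $\varepsilon>0$ and $l\ge0$, the box $\mathcal K_l$ is stability-certified, and $J_\star=0$, $\gamma=1$, $\theta=2m$, $J_{\rm lin}=2m^2$. Moreover:*

1. *If $m\le1$, then $\beta=J_{\rm nl}=2m^2$.*
2. *If $m>1$, then $4m-2\le\beta\le4m$. For every $\tau>0$ there are $\varepsilon$, $l$ and an admissible smooth time-invariant policy in $\mathcal P(\mathcal K_l)$ with cost at most $4m-2+\tau$.*
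3. *If $l=0$, then $J_{\rm nl}=2m^2$.*

*Proof.* **Parameters.** We have $K_\star x=(0,ma)$ and $\Sigma_\star=\operatorname{diag}(I,I,I/\varepsilon)$. Hence $J_\star=0$, $K^\circ=0$ and $\theta=2m$. The inputs do not affect $a$, so $\gamma=1$.

**Stability certificate.** In (2.2), take $P=\operatorname{diag}(pI,I,pI)$, so that
$$2x^\top PAx=-p|a|^2-|b|^2-p\varepsilon|h|^2 .$$
Give the diagonal entries of $\partial u_1/\partial b$ the multiplier $2/m$, which cancels their cross terms with $b$. Give the other entries in the rows of $u_1$ a large multiplier, and those in the rows of $u_2$ a small positive one. Taking $p$ large and then $\gamma_0$ large makes the form negative definite.

**Linear gains.** Consider the steady state of a gain in $\mathcal K_l$. Put $C=\mathbb E[ba^\top]$, and let $\Omega$ be the real matrix of multiplication by $\mathrm i\omega$. Stationarity of $C$ gives $\mathbb E[u_1a^\top]=C(I-\Omega^\top)$. Since $\mathbb E[aa^\top]=I$, we get $\|u_1\|_2^2\ge(1+\omega^2)\|C\|_F^2$.

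Write $u_2=Fb+F'h$. The part of $b$ driven by $w_b$ is independent of $(a,h)$ and has covariance at least $I/(1+2m)$. Also, $\mathbb E[a^\top u_2]=\operatorname{tr}(FC)$. Therefore
$$J\ge2m^2+(1+\omega^2)\|C\|_F^2+\frac{\|F\|_F^2}{1+2m}-2m\|F\|_F\|C\|_F\ge2m^2 .$$
Equality holds at $K=0$.

**Bounds on $\beta$.** Let $Z$ be feasible and write $\|u_1\|_2^2=2\rho$. Lemma 3.4 at $K_\star$ gives $\|\eta\|_2^2\le2\mathbb E[\eta_b^\top u_1]\le\|\eta_b\|_2^2+2\rho$. Thus $\|s_a+a\|_2^2\le2\rho$.

By (3.1) and (3.2), $\|a\|_2^2=2$ and $\mathbb E[a^\top s_a]=-2$, so $\|s_a\|_2^2\le2(1+\rho)$. By (3.4), $\mathbb E[(u_2-ma)^\top s_a]=2m$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\,c\ge2\rho+\frac{2m^2}{1+\rho}.$$
The minimum over $\rho\ge0$ is $2m^2$ for $m\le1$ and $4m-2$ for $m>1$. This proves part 1 and the lower bound in part 2.

For the upper bound, apply Lemma 3.5 to $K_\star$ and the four pairs
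$$\zeta=\sqrt{m/2}\,(\sigma e_j,\,e_j),\qquad\eta=\sqrt{m/2}\,(e_j,\,\sigma e_j,\,0),\qquad j=1,2,\quad\sigma=\pm1 .$$
Each has $G=0$. The only nonzero block of $\bar K$ is $\partial u_1/\partial b=-mI$, and the cost is $4m$.

**A nonlinear policy.** Let $m>1$, $k=\sqrt{1-1/m}$ and $\phi=h/|h|$. Set
$$u_1=mk\,r,\qquad u_2=mk\,\phi b,\qquad r=\bar\phi a-kb .$$
Then $\partial u_1/\partial b=-(m-1)I$ and $c=m(2m-1)|r|^2$. In steady state,
$$b(0)=\int_{-\infty}^0e^{(m-1/2)t}\big(mk\,\bar\phi(t)a(t)\,dt+dw_b\big).\tag{4.1}$$

First replace $\phi(t)$ by the ideal clock $\phi(0)e^{\mathrm i\omega t}$. Then
$$dr=-(m-\tfrac12)r\,dt+d\tilde w-k\,dw_b,$$
where $\tilde w$ is a planar Brownian motion independent of $w_b$. Hence $\mathbb E|r|^2=2(1+k^2)/(2m-1)=2/m$, and the cost is $4m-2$.

For the actual clock, $\sqrt\varepsilon\,e^{-\mathrm i\omega t}h(t)$ is a fixed Ornstein–Uhlenbeck process run at speed $\varepsilon$. So, for each $t$, $\phi(t)-\phi(0)e^{\mathrm i\omega t}\to0$ in probability as $\varepsilon\to0$. By (4.1) and dominated convergence, the cost tends to $4m-2$. Fix $\varepsilon$ so that it is below $4m-2+\tau$.

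Now approximate $\bar\phi a$ in mean square by a smooth compactly supported function of $(a,h)$. By (4.1), this changes $b$ and the cost arbitrarily little. Under the new steady-state law, approximate $\phi b$ in the same way by a function of $(b,h)$.

The resulting policy is a stabilizing linear map plus a smooth compactly supported one. It is admissible, lies in $\mathcal P(\mathcal K_l)$ for large $l$, and has cost at most $4m-2+\tau$.

**The case $l=0$.** Here $u_2$ depends only on time. The cost is therefore at least $m^2$ times the limiting variance of $a$, which is $2m^2$. ∎

Part 3 of Theorem 1.2 follows by taking $m=\theta/2$. The first problem uses $\tau<\min\{2,2(m-1)^2\}$, and the second uses $l=0$. In the first problem, nonlinearity lets a time-invariant policy imitate a periodic gain. The certificate locates the exact threshold $m=1$ at which this becomes useful, and gives the optimal nonlinear cost to within $\tau$.

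### 4.2. Symmetric networks

A large $\theta$ does not by itself make nonlinearity useful. Let $A=A^\top$ and $B=I$, and let $\mathcal K$ consist of diagonal matrices, as in a diffusively coupled network with one controller at each node.

**Proposition 4.2.** *For every admissible time-invariant Lipschitz $\pi\in\mathcal P(\mathcal K)$, the gain $\bar K=\int\nabla\pi\,d\mu\in\mathcal K$ is stabilizing, and $J(\bar K)\le J(\pi)$.*

*Proof.* The drift is a gradient, $f=-\nabla U$. So $\mu$ is proportional to $e^{-2U}$, and its score is $s=2f$. Integration by parts under $\mu$ gives
$$\mathbb E[xs^\top]=-I,\qquad\mathbb E[us^\top]=-\bar K,\qquad\mathcal I:=\mathbb E[ss^\top]=-2(A+\bar K).$$
The first identity forces $\mathcal I\succ0$. Hence $\bar K$ is stabilizing and $\Sigma_{\bar K}=\mathcal I^{-1}$.

By a Schur complement, which here is the Cramér–Rao inequality, the moment matrix of $(x,u)$ dominates that of the linear closed loop with gain $\bar K$. Since $c\ge0$, we conclude that $J(\pi)\ge\int c\,d\mu\ge J(\bar K)$. ∎

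## 5. Conclusions

Adding the score of the state density to the state and the action turns gradient bounds into linear moment constraints. For linear plants, the resulting SDP solves the problem with averaged gradient bounds exactly. On stability-certified sets, it determines the excess cost of the best nonlinear memoryless policy within $\gamma^2(1+\theta)$. The same factor limits the advantage of that policy over a constant gain, and the order in $\theta$ is sharp in both comparisons.

The results need noise in every state direction. For nonlinear plants and recurrent policies we proved only the lower bound, and we did not show that the dependence on $\gamma$ is sharp. A natural next case is that of mechanical systems in which exploration enters only through the actuators.
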